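# Top-k Hierarchical Classification on DAGs of Ancestor Width t: The Best Polynomial-Time Reward Ratio Is 1 − 1/e + Θ(1/t) Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies top-k hierarchical classification when the taxonomy is a directed acyclic graph (DAG). A prediction is charged according to its cheapest common ancestor with the correct class, and only the best of K predictions counts. Oh (2017) gave the Bayes-optimal classifier for trees and left DAGs open. We measure the distance from a tree by the ancestor width t, the largest number of pairwise incomparable ancestors of one class. Trees have t = 1, and exact optimization is NP-hard already at t = 2. For every t ≥ 2 and given class probabilities, we provide a deterministic polynomial-time classifier that attains a fraction 1 − 1/e + 1/(180t) of the Bayes-optimal reward, i.e., of the largest expected reduction in loss. The bound does not depend on K, the depth, the costs or the number of classes. We also show that for t ≥ 28 the fraction 1 − 1/e + 10/t cannot be guaranteed in polynomial time unless P = NP. Thus our advantage over the greedy guarantee 1 − 1/e is optimal up to a constant factor.

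## Introduction

A top-k classifier returns a short list of classes and is judged by the best entry. A hierarchical classifier is judged by how close its answer is to the correct class in a taxonomy. Oh (2017) combined the two settings by extending the loss of (Cesa-Bianchi et al. 2005) to lists. The main theorem of that paper states that on a tree, a backward recursion called Algorithm K-H scores the classes so that the K highest scores form a Bayes-optimal list. The extension to DAGs was posed as an open problem.

DAGs arise naturally in the staffing application behind that work. A system suggests K specialties, and a user who does not see the right one navigates to it from a job role that it shares with a suggestion. If a specialty such as machine learning belongs to two roles, the taxonomy is no longer a tree. It remains close to one, because each class has only a few independent lines of ancestry. We ask how much of the tree result survives when there are t such lines.

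The tree case is well understood. It is an instance of maximizing phylogenetic diversity, for which the greedy rule is optimal (Steel 2005; Pardi and Goldman 2005). Draganov et al. (2025) obtain nested optimal solutions for all K in sorting time.

On a general DAG the reward is a coverage function. The greedy rule then attains the ratio 1 − 1/e (Nemhauser, Wolsey, and Fisher 1978), which is optimal for unrestricted coverage unless P = NP (Feige 1998). Bordewich, Semple, and Wicke (2022) prove the same threshold for all-paths diversity on phylogenetic networks, and give an exact algorithm for level-1 networks. Later exact algorithms are parameterized, for example by global tree-likeness measures such as scanwidth (Jones and Schestag 2026; Holtgrefe and Schestag 2026). Bounded ancestor width is a local condition and does not bound such measures.

Two approximation results are closest to ours. Ageev and Sviridenko (2004) attain $1-(1-1/f)^f$ when every element lies in at most $f$ sets. This does not apply here: even at t = 2, a correct class can be served by arbitrarily many predictions, and a prediction can serve arbitrarily many correct classes. Miyano and Ono (2011) study maximum edge domination, a special case with t = 2 and depth two, and attain 3/4 under a restriction on K.

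We make two contributions. First, we give a classifier with ratio 1 − 1/e + Ω(1/t) on every DAG of ancestor width t (Theorem 3). It rounds a linear program by a form of sampling without replacement, in which each selection removes one unit of fractional mass, partly from related classes. Second, we show that the order 1/t cannot be improved unless P = NP (Theorem 4). The reduction builds on the direct-sum construction of (Chan 2016). To our knowledge neither bound was known.

## Top-k Hierarchical Loss Function on a DAG

A taxonomy is a finite DAG with a single root. Its leaves form the set of classes $\mathcal Y$. We write $\mathrm{anc}(y)$ for the ancestors of $y$, including $y$ and the root, and $\mathrm{cl}(v)=\{y\in\mathcal Y: v\in\mathrm{anc}(y)\}$. Two nodes are incomparable if neither is an ancestor of the other.

The *ancestor width*, or simply the width, is the largest number of pairwise incomparable nodes in one set $\mathrm{anc}(y)$. A union of t trees that share only their root and their classes has width at most t, whatever their depths. So does a taxonomy of depth two in which every class has at most t parents.

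For each class $Y$ and each $v\in\mathrm{anc}(Y)$ we are given a cost $c(v,Y)\ge0$ of reaching $Y$ from $v$. The loss of a nonempty list $S\subseteq\mathcal Y$ is

$$\mathrm{err}(S,Y)=\min_{y\in S}\ \min_{v\in\mathrm{anc}(y)\cap\mathrm{anc}(Y)}c(v,Y).\tag{1}$$

On a tree of depth $D$, let $c(v,Y)=c_{d+1}$ for $v$ at depth $d$, where $c_1\ge\dots\ge c_D\ge c_{D+1}=0$. Then (1) is exactly the loss of (Oh 2017).

For an input $x$ we are given the distribution $p(y|x)$ of the correct class $Y$. Costs and probabilities are rational, and $1\le K\le|\mathcal Y|$. The *reward* of $S$ is the expected saving over starting from the root:

$$R(S)=E[c(\mathrm{root},Y)]-E[\mathrm{err}(S,Y)].$$

A list is Bayes-optimal when it attains $R^*=\max_{|S|\le K}R(S)$. In the tree setting of (Oh 2017), $R^*$ is the sum of the K largest scores of Algorithm K-H.

Call a set of classes a *t-union* if it is a union of at most t sets $\mathrm{cl}(v)$.

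**Lemma 1.** *If the width is at most t, one can compute in polynomial time a family $\mathcal A$ of nonempty t-unions and weights $\omega_A\ge0$ such that*

$$R(S)=\sum_{A\in\mathcal A}\omega_A\,\mathbb 1\{S\cap A\ne\emptyset\}.\tag{2}$$

*Proof.* Let $A_{Y,\theta}$ be the union of $\mathrm{cl}(v)$ over all $v\in\mathrm{anc}(Y)$ with $c(v,Y)\le\theta$. Only the highest of these nodes are needed, and they are pairwise incomparable ancestors of $Y$. Hence $A_{Y,\theta}$ is a t-union. We have $\mathrm{err}(S,Y)\le\theta$ exactly when $S$ meets $A_{Y,\theta}$, so

$$c(\mathrm{root},Y)-\mathrm{err}(S,Y)=\int_0^{c(\mathrm{root},Y)}\mathbb 1\{S\cap A_{Y,\theta}\neq\emptyset\}\,d\theta .$$

As $\theta$ grows, $A_{Y,\theta}$ changes at most $|\mathrm{anc}(Y)|$ times. Averaging over $Y$ gives (2). ∎

## Approximately Bayes-Optimal Classifier

### Tree Case (t = 1)

We first record the known exact case in our notation.

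**Theorem 1** (Steel 2005; Pardi and Goldman 2005; Oh 2017). *When t = 1, adding K times the class with the largest increase in reward is Bayes-optimal.*

Indeed, the ancestor order is then a tree, and every set in (2) is a single $\mathrm{cl}(v)$. Thus $R(S)$ is the total weight of the root paths of $S$ in a tree with nonnegative weights. The first two cited papers show that the greedy rule maximizes this quantity for every list size.

Table 1 shows what changes at t = 2. Let the loss be 0 if some prediction shares a job role with the correct class, and 1 otherwise.

Table 1: A taxonomy of width two

| Class | Parent roles | $p(y\vert x)$ |
|---|---|---|
| User Interfaces | Designer, Developer | 0.10 |
| Databases | Developer, Data Engineer | 0.25 |
| Machine Learning | Data Engineer, Scientist | 0.30 |
| Optimization | Scientist, Consultant | 0.25 |
| Planning | Consultant, Manager | 0.10 |

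The unique best single prediction is Machine Learning, with reward 0.8. Every pair containing it has reward at most 0.9, while Databases and Optimization together have reward 1. Hence no single ranking of the classes is optimal for all K.

More generally, take the vertices of a graph as roles and its edges as equally likely classes. Zero expected loss is attainable exactly when the graph has an edge dominating set of size at most K. Deciding this is NP-complete (Yannakakis and Gavril 1980). Unless P = NP, the loss can therefore be neither minimized nor approximated within any factor in polynomial time for t ≥ 2. This is why we approximate the reward.

### DAG Case (t > 1)

Fix $t\ge2$ and a taxonomy of width at most t. We start from the relaxation

$$\max\Big\{\sum_{A\in\mathcal A}\omega_A\min\{1,z(A)\}\ :\ z\ge0,\ z(\mathcal Y)=K\Big\},\tag{3}$$

where $z(A)=\sum_{i\in A}z_i$ is the *mass* of $A$. This is a linear program, and its value is at least $R^*$.

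Drawing K classes independently from $z/K$ gives the ratio 1 − 1/e. The waste comes from hitting the same set $A$ several times. To reduce it, we let each selected class remove mass from related classes. We first construct a matrix that says which classes are related.

Given $z\ge 0$, write

$$\langle f,g\rangle=\sum_i z_if_ig_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad (Qf)_i=\sum_jQ(i,j)z_jf_j .$$

Accordingly, $Q^2(i,j)=\sum_lQ(i,l)z_lQ(l,j)$. We write $1_A$ for the indicator of $A$ and $a_+=\max\{a,0\}$.

**Lemma 2.** *Let $z\ge0$ have total mass $k$, a positive integer. With polynomially many arithmetic operations one can compute a symmetric matrix $Q$ with entries in $[0,1]$ such that $Q1=1$ and, for every t-union $A$,*

$$\langle 1_A,Q1_A\rangle\ge\frac{(z(A)-1/2)_+}{2t}.\tag{4}$$

*Proof.* Put $\lambda=1/(2t)$. We form clusters from the bottom up, as in the tree partitioning of (Kundu and Misra 1977), but allow them to overlap. Process every node after its descendants. At node $v$, consider the classes of $\mathrm{cl}(v)$ that belong to no cluster created at a proper descendant of $v$. If their mass is at least $\lambda$, make them a cluster.

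If a class belongs to the clusters of two different nodes, these nodes are incomparable ancestors of it. Hence every class belongs to at most t clusters. Also, for every $v$, the clusters contained in $\mathrm{cl}(v)$ cover all of $\mathrm{cl}(v)$ except for mass less than $\lambda$.

Let $Q_0(i,j)$ be the maximum of $\lambda/z(C)$ over the clusters $C$ containing both $i$ and $j$, or 0 if there is none. Then $Q_0$ is symmetric, its entries lie in $[0,1]$, and $Q_01\le t\lambda=1/2$.

Let $A$ be a t-union of mass $X$. The clusters contained in $A$ cover mass at least $X-t\lambda=X-1/2$. Each class $i$ in such a cluster has $(Q_01_A)_i\ge\lambda$. Therefore

$$\langle1_A,Q_01_A\rangle\ge\lambda(X-1/2)_+ .$$

It remains to complete the rows. Put $\beta=\min\{1,2/k\}$ and $d=1-(1-\beta)Q_01$, so that $1/2\le d_i\le1$. Define

$$Q(i,j)=(1-\beta)Q_0(i,j)+\frac{d_id_j}{\langle d,1\rangle}.$$

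Then $Q$ is symmetric and $Q1=1$. If $k=1$, all entries equal 1. If $k\ge2$, the second term is at most $2/k=\beta$, so all entries are at most 1.

The second term contributes at least $X^2/(4k)$ to $\langle1_A,Q1_A\rangle$. Since $X^2\ge2(X-1/2)_+$ and $\beta\lambda\le1/(2k)$, this is at least $\beta\lambda(X-1/2)_+$. The first term contributes at least $(1-\beta)\lambda(X-1/2)_+$, and (4) follows. ∎

Removing mass according to $Q$ also has a cost: a selected class outside $A$ may remove much of the mass of $A$. We offset this by mixing $Q$ with its square. Define

$$P=\tfrac14Q+\tfrac34Q^2,\qquad z^j_i=z_i\,(1-P(i,j)).\tag{5}$$

The matrix $P$ is symmetric, has entries in $[0,1]$, and satisfies $P1=1$. Thus $z^j$, the vector that remains after selecting $j$, is nonnegative and has mass exactly $k-1$.

We bound the chance of never hitting a set of mass $X$ by

$$\varphi(X)=\exp\Big(-X-\frac{h(X)}{8t}\Big),\qquad h(X)=\int_0^X\min\{(s-\tfrac12)_+,\tfrac12\}\,ds .$$

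The function $h$ is convex, $h(1)=1/8$, and $Xh'(X)\le(X-1/2)_+$ for all $X\ge0$. The next theorem shows that one random selection preserves this bound.

**Theorem 2.** *Let $z\ge0$ have positive integer mass $k$. For every t-union $A$,*

$$\sum_{j\notin A}\frac{z_j}{k}\,\varphi\big(z^j(A)\big)\le\varphi\big(z(A)\big).$$

*Proof.* Put $X=z(A)$ and $\rho=P1_A$. Then $0\le\rho_j\le1$ and $z^j(A)=X-\rho_j$. Let $a=1+h'(X)/(8t)$, so that $1\le a\le33/32$. By convexity of $h$,

$$\varphi(X-\rho_j)\le\varphi(X)\,e^{a\rho_j}.$$

It is therefore enough to show that $\sum_{j\notin A}z_je^{a\rho_j}\le k$.

The function $(e^a-1-a)/a$ is increasing, and $e^{33/32}<2.8046<1+\frac74\cdot\frac{33}{32}$. Hence $e^a-1-a\le\frac34a$, and the exponential series gives

$$e^{a\rho_j}\le1+a\rho_j+(e^a-1-a)\rho_j^2\le1+a\big(\rho_j+\tfrac34\rho_j^2\big).$$

Since $\langle1,P1_A\rangle=X$, we have $\sum_{j\notin A}z_j\rho_j=X-\langle1_A,P1_A\rangle$. Consequently,

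$$\sum_{j\notin A}z_je^{a\rho_j}\le k-X+a\Big(X-\langle1_A,P1_A\rangle+\tfrac34\|P1_A\|^2\Big).\tag{6}$$

The operator $Q$ is self-adjoint, and it is a contraction by Jensen's inequality. Thus

$$\langle1_A,P1_A\rangle=\tfrac14\langle1_A,Q1_A\rangle+\tfrac34\|Q1_A\|^2,\qquad\|P1_A\|\le\|Q1_A\| .$$

With (4) and $a\ge1$, the right side of (6) is at most

$$k+(a-1)X-\tfrac a4\langle1_A,Q1_A\rangle\le k+\frac{Xh'(X)-(X-1/2)_+}{8t}\le k .\qquad∎$$

The following algorithm makes each selection deterministically, by the method of pessimistic estimators (Raghavan 1988). It uses the potential

$$\Phi(S,z)=\sum_{A\in\mathcal A:\ A\cap S=\emptyset}\omega_A\,\varphi(z(A)).$$

**Algorithm K-DAG**

> **Input:** taxonomy, t, K, costs $c$, probabilities $p(y|x)$
>
> **Output:** a list $S$ of at most K classes
>
> **Initialize:** $S\leftarrow\emptyset$; $z\leftarrow$ an optimal solution of (3)
>
> **for** $k=K$ **down to** 1 **do**
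>
> 1. Compute $Q$ from $z$ by Lemma 2, and the vectors $z^j$ by (5).
> 2. Choose $j\in\mathcal Y$ that minimizes $\Phi(S\cup\{j\},z^j)$.
> 3. Set $S\leftarrow S\cup\{j\}$ and $z\leftarrow z^j$.
>
> **end for**

**Theorem 3.** *Let $t\ge2$. On every taxonomy of width at most t, and for all costs, probabilities and K, Algorithm K-DAG in exact arithmetic returns a list with*

$$R(S)\ge\big(1-e^{-1-1/(64t)}\big)R^*.$$

*A finite-precision implementation runs in deterministic polynomial time, with an exponent independent of t, and guarantees*

$$R(S)\ge\Big(1-\frac1e+\frac1{180t}\Big)R^* .$$

*Proof.* By Theorem 2, the average of $\Phi(S\cup\{j\},z^j)$ with weights $z_j/k$ is at most $\Phi(S,z)$. Hence the potential never increases. At the end $z=0$ and $\varphi(0)=1$, so the potential equals $\sum_A\omega_A-R(S)$. For the initial vector $z$ this gives

$$R(S)\ge\sum_A\omega_A\big(1-\varphi(z(A))\big).$$

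The function $\varphi$ is decreasing and continuously differentiable. It is convex, because away from two points $h''\le1$ and

$$\varphi''=\Big(\big(1+\tfrac{h'}{8t}\big)^2-\tfrac{h''}{8t}\Big)\varphi\ge0 .$$

Therefore $1-\varphi(X)\ge(1-\varphi(1))\min\{1,X\}$. The first claim follows from (3) and $\varphi(1)=e^{-1-1/(64t)}$. Using $1-e^{-s}\ge s-s^2/2$, this ratio is at least $1-1/e+1/(175t)$.

For the second claim, let $1/\delta$ be an integer. Evaluate $\varphi$ to accuracy $\delta$. After each step, round every coordinate of $z$ up or down to a multiple of $\delta$, keeping the total mass. Since $|\varphi'|\le1$, each step increases the potential by at most $(|\mathcal Y|+2)\delta\sum_A\omega_A$. Every $A$ is nonempty, so $\sum_A\omega_A\le\sum_yR(\{y\})\le|\mathcal Y|R^*$. Choosing $1/\delta=6300\,tK|\mathcal Y|(|\mathcal Y|+2)$ makes the total error at most $(\frac1{175}-\frac1{180})R^*/t$. All numbers have polynomial length. ∎

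In particular, if $c(\mathrm{root},Y)\le1$ for all $Y$, the expected loss of the list exceeds the Bayes-optimal loss by at most $1/e-1/(180t)$. The proof uses the costs only through (2). It therefore also gives the same ratio for all-paths diversity on networks of width at most t, where every set $A$ is a single $\mathrm{cl}(v)$.

## Hardness of Approximation

We now show that the order of the advantage in Theorem 3 is optimal. The hard instances have depth two and use the loss of Table 1, i.e., level costs $c_1=1$ and $c_2=0$.

**Theorem 4.** *Fix $t\ge28$. On taxonomies of depth two and width at most t, with $c_1=1$ and $c_2=0$, it is NP-hard to distinguish*

$$R^*\ge1-\frac{0.1}t\qquad\text{from}\qquad R^*\le1-\frac1e+\frac{9.4}t .$$

*Hence, unless P = NP, no polynomial-time classifier guarantees the reward ratio $1-1/e+10/t$, or an excess expected loss of at most $1/e-10/t$.*

### A Hard Guessing Problem

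We use two published results.

*Label Cover* (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). An instance is a biregular bipartite graph on $U\cup W$ with a map $\pi_{uw}:\Sigma\to\Gamma$ on each edge. A labeling satisfies the edge if $\pi_{uw}$ sends the label of $u$ to the label of $w$. For every $\delta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges.

*Hypercontractivity* (O'Donnell 2014, Chapter 10). Let $M$ be the noise operator on real functions on $\mathbb F_q^L$ that resamples each coordinate with a fixed positive probability. There is $r\in(2,4]$, independent of $L$, with $\|Mf\|_r\le\|f\|_2$ for all $f$. Norms here refer to the uniform measure.

The next lemma is a variant of the theorem of (Chan 2016), and the construction and proof strategy are his. The use of pairwise independence goes back to (Austrin and Mossel 2009). We include a proof because we need soundness against arbitrary bounded functions.

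**Lemma 3.** *Fix a prime $q$ and $\eta>0$, and put $n=q+1$. Suppose we are given finite sets $V_1,\dots,V_n$ and an explicit distribution of tuples $(v_i,b_i)_{i\le n}$ in which each $(v_i,b_i)$ is uniform on $V_i\times\mathbb F_q$. It is NP-hard to distinguish the following cases.*

- *Yes: there are maps $\sigma_i:V_i\to\mathbb F_q$ with $\Pr(\exists i:\sigma_i(v_i)=b_i)\ge1-\eta$.*
- *No: for all $F_i:V_i\times\mathbb F_q\to[0,1]$, with $\bar F_i(v)=\frac1q\sum_bF_i(v,b)$,*

$$\Big|E\prod_iF_i(v_i,b_i)-E\prod_i\bar F_i(v_i)\Big|\le\eta .$$

*Proof.* Take $n$ pairwise non-proportional nonzero linear forms on $\mathbb F_q^2$. Their value vectors form a linear code in $\mathbb F_q^n$. Any two entries of a uniform codeword are independent and uniform. Every codeword has a zero entry, because the $q+1$ kernels cover the plane.

*Construction.* Fix a rational $\gamma\in(0,1)$ with $\gamma\le\eta/n^2$. Given a Label Cover instance, run $n$ independent rounds with $n$ players. Round $m$ proceeds as follows.

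1. Draw a uniform edge $(u,w)$, with map $\pi$, and a uniform string $\xi_m\in\mathbb F_q^\Gamma$.
2. Independently for each $a\in\Sigma$, draw a uniform codeword whose $m$-th entry is $\xi_m(\pi(a))$. For $i\ne m$, let $\xi_i(a)$ be its $i$-th entry.
3. Resample each entry of each string independently with probability $\gamma$.
4. Write the noisy string of player $i$ as $\xi_i^\circ+s_i\mathbf 1$, where the first entry of $\xi_i^\circ$ is zero. The player's *shift* is $s_i$. The player's *question* is $(w,\xi_i^\circ)$ if $i=m$, and $(u,\xi_i^\circ)$ otherwise.

Let $v_i$ be the list of the $n$ questions of player $i$, and let $b_i$ be minus the sum of that player's shifts. Given the edge in round $m$, each single string $\xi_i$ with $i\ne m$ is uniform and independent of $\xi_m$. Together with biregularity, this makes $(v_i,b_i)$ uniform. The construction has polynomial size.

*Yes case.* Take a labeling that satisfies all edges. Let $\sigma_i(v_i)$ be the sum, over the rounds, of the entry of $\xi_i^\circ$ at the label of the player's vertex. With probability at least $1-n^2\gamma$, none of the $n^2$ labeled entries is resampled. Then $(\sigma_i(v_i)-b_i)_i$ is a sum of codewords, so it has a zero entry.

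*No case.* The difference in the lemma equals

$$\sum_{m=1}^nE\Big[(F_m-\bar F_m)\prod_{i<m}\bar F_i\prod_{i>m}F_i\Big].$$

Fix $m$ and condition on all rounds other than round $m$. The first factor becomes a function $f_w:\mathbb F_q^\Gamma\to[-1,1]$ of the noisy string of player $m$. It has mean zero for every $w$, as one sees by averaging over the shift. The other factors become functions $g_{i,u}:\mathbb F_q^\Sigma\to[0,1]$.

Let $N$ be the noise operator of step 3. Write $N=M^2$, where $M$ keeps each coordinate with probability $\sqrt{1-\gamma}$. For a fixed edge we must bound

$$T_{uw}=E\Big[Nf_w(\xi_m)\prod_{i\ne m}Ng_{i,u}(\xi_i)\Big].$$

For $l\in\Gamma$, let $E_l$ average over coordinate $l$ on $\mathbb F_q^\Gamma$, and over the coordinates $\pi^{-1}(l)$ on $\mathbb F_q^\Sigma$. Put $D_l=\mathrm{Id}-E_l$. We call these coordinates of all the strings *block* $l$. Different blocks are independent.

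Replace the entries of the argument of $Nf_w$, one at a time, by fresh uniform values. After all replacements the expectation is zero. The change at entry $l$ is, up to sign,

$$E\Big[D_lNf_w\prod_{i\neq m}\big(E_lNg_{i,u}+D_lNg_{i,u}\big)\Big],$$

where the argument of each function is still uniform. Expand the product. A term with at most one factor $D_lNg_{i,u}$ vanishes. Indeed, given everything outside block $l$, the factor $D_lNf_w$ is a mean-zero function of $\xi_m(l)$, and $\xi_m(l)$ is independent of block $l$ of any single other string.

There are at most $2^{n-1}$ other terms. All factors coming from the $g_{i,u}$ have absolute value at most 1. Take $r$ from hypercontractivity and put $\kappa=1-2/r\in(0,1/2]$. By Hölder's inequality, each remaining term is at most

$$\|D_lNf_w\|_{1/\kappa}\,\|D_lNg_{i,u}\|_r\,\|D_lNg_{i',u}\|_r$$

in absolute value, for some $i\ne i'$.

Let $\mathrm{Inf}_a$ denote the expected variance in coordinate $a$. Put $I_l=\mathrm{Inf}_l(Nf_w)$ and $J_a=\sum_{i\ne m}\mathrm{Inf}_a(Mg_{i,u})$. Since $|D_lNf_w|\le2$, the first norm is at most $2I_l^\kappa$. Since $D_l$ commutes with $M$, hypercontractivity and the Efron–Stein inequality give

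$$\|D_lNg_{i,u}\|_r^2\le\|D_lMg_{i,u}\|_2^2\le\sum_{a\in\pi^{-1}(l)}J_a .$$

Summing over the terms and over $l$, we obtain

$$|T_{uw}|\le2^n\sum_{a\in\Sigma}J_a\,I_{\pi(a)}^\kappa .$$

Applying $M$ multiplies the Fourier weight of degree $d$ by $(1-\gamma)^d$, and $d(1-\gamma)^d\le1/\gamma$. Hence both $\sum_lI_l$ and $\sum_aJ_a$ are at most $B=n/\gamma$. The numbers $I_l$ depend only on $w$, and the numbers $J_a$ only on $u$.

Label the vertices independently, giving $w$ the label $l$ with probability at least $I_l/B$, and $u$ the label $a$ with probability at least $J_a/B$. Soundness of Label Cover yields $E_{uw}\sum_aJ_aI_{\pi(a)}\le B^2\delta$. By Hölder's inequality,

$$E_{uw}|T_{uw}|\le2^nB^{1-\kappa}(B^2\delta)^\kappa .$$

The constants $B$ and $\kappa$ do not depend on $\delta$ or on the alphabets. For small $\delta$ the bound is at most $\eta/n$, and summing over $m$ completes the proof. ∎

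### From Guessing to Classification

A list of classes could spend many guesses on a few questions. We limit the benefit of this by making each class answer $4n$ independent questions at once. The factor 4 also makes it unprofitable to predict the possible correct classes themselves.

*Proof of Theorem 4.* Let $q$ be the largest prime at most $\lfloor t/4\rfloor-1$, and put $n=q+1$. Then $q\ge3$ and $4n\le t$. Bertrand's postulate gives $2q\ge\lfloor t/4\rfloor+1$, so $q\ge t/8$. Take an instance of Lemma 3 with $\eta=0.1/t$.

*The taxonomy.* A *row* is an array $\rho=(\rho_{ij})$ with $\rho_{ij}\in V_i$, for $i\le n$ and $j\le4$. Let K be the number of rows. The nodes at depth one are all tuples $(\rho,i,j,b)$ with $b\in\mathbb F_q$. There are two kinds of classes.

- An *answer class* consists of a row $\rho$ and values $\alpha_{ij}\in\mathbb F_q$. Its $4n$ parents are the nodes $(\rho,i,j,\alpha_{ij})$. Its probability is zero.
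- The *test classes* are the outcomes of the following experiment, which defines $p(\cdot|x)$. Draw $(v_i,b_i)_{i\le n}$. Independently for each $i$, draw a uniform $j_i\le4$ and a uniform row $\rho^i$ subject to $\rho^i_{ij_i}=v_i$. The class has the $n$ parents $(\rho^i,i,j_i,b_i)$.

The taxonomy has polynomial size and width at most t. The reward of $S$ is the probability that $Y$ shares a parent with a member of $S$. Each node at depth one is a parent of $Y$ with probability exactly $1/(4qK)$.

*Yes case.* For each row select the answer class with $\alpha_{ij}=\sigma_i(\rho_{ij})$. These K classes have reward at least $1-\eta$.

*No case.* Let $S$ contain $\theta K$ test classes and at most $(1-\theta)K$ answer classes. Put $s=n/q\le4/3$. The test classes in $S$ have at most $\theta Kn$ parents, so they contribute at most $\theta s/4$ to the reward.

Let $q\nu(\rho)$ be the minimum of $q$ and the number of answer classes of row $\rho$ in $S$. For a uniform row, $0\le\nu\le1$ and $E\nu\le(1-\theta)/q$. For each $(\rho,i,j)$, mark exactly $q\nu(\rho)$ of the nodes $(\rho,i,j,b)$, including all those that are parents of answer classes in $S$.

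Let $F_i(v,b)$ be the probability that the $i$-th parent of $Y$ is unmarked, given $(v_i,b_i)=(v,b)$. Then $\bar F_i=1-\mu_i$, where

$$\mu_i(v)=\frac14\sum_{j=1}^4E[\nu(\rho)\mid\rho_{ij}=v].$$

The parents of $Y$ are independent given $(v_i,b_i)_{i\le n}$. By Lemma 3, the probability that none is marked is at least $E\prod_i(1-\mu_i(v_i))-\eta$.

The entries of a uniform row are independent, so the centered conditional expectations of $\nu$ given single entries are orthogonal. Hence

$$\sum_i\mathrm{Var}\,\mu_i\le\frac14\sum_{i,j}\mathrm{Var}\,E[\nu\mid\rho_{ij}]\le\frac14\mathrm{Var}\,\nu\le\frac1{4q}.$$

Since $E\mu_i=E\nu\le1/q$, it follows that $\sum_iE\mu_i^2\le(s+1/4)/q$.

For $\mu\in[0,1]$ we have $0\le e^{-\mu}-(1-\mu)\le\mu^2/2$. Telescoping the product and applying Jensen's inequality gives

$$E\prod_i(1-\mu_i)\ge Ee^{-\sum_i\mu_i}-\frac12\sum_iE\mu_i^2\ge e^{-(1-\theta)s}-\frac{s+1/4}{2q}.$$

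Because $e^{-s}\ge1/4$,

$$e^{-(1-\theta)s}\ge e^{-s}(1+\theta s)\ge\frac{1-1/q}{e}+\frac{\theta s}4 .$$

The last term cancels the contribution of the test classes in $S$. Therefore

$$R(S)\le1-\frac1e+\frac1q\Big(\frac1e+\frac{19}{24}\Big)+\eta\le1-\frac1e+\frac{9.4}t .$$

Finally, a classifier with either guarantee in the theorem would attain reward at least $1-1/e+9.9/t$ in the Yes case. Rewards can be computed in polynomial time, so it would distinguish the two cases. ∎

## Conclusion

We have extended top-k hierarchical classification from trees to DAGs, under the loss determined by the cheapest common ancestor. Assuming P ≠ NP, the Bayes-optimal list can be computed in polynomial time on all taxonomies of ancestor width t only when t = 1. For larger t, the best polynomial-time reward ratio is 1 − 1/e + Θ(1/t), and Algorithm K-DAG attains this order deterministically.

Several questions remain. The constants 1/180 and 10 are far apart, and we have not tried to optimize them. Our results are worst-case guarantees for given class probabilities, and we have not evaluated the algorithm numerically. Finally, one could charge each prediction for all the ancestors of the correct class that it misses, and then take the minimum over the list. That loss also agrees with the original one on trees, but its reward need not have the form (2), so Theorem 3 does not cover it.
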